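\documentclass[preprint,12pt]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\Nmin}{\mathcal{N}}
\newcommand{\dG}{\mathrm{d}_\Gamma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bfoot}{\boldsymbol{m}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bi}{\boldsymbol{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bL}{\boldsymbol{L}}
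\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{On the Unavoidable Unstable Fixed Points of Modern Continuous Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A modern continuous Hopfield network is known to have unstable fixed points near those faces of its pattern polytope that satisfy a geometric condition. We ask which unstable fixed points occur for \emph{every} choice of patterns. Consider $n$ unit patterns, in any dimension, with pairwise inner products at most $\rho\in(0,1)$, and let $n$ be large. We prove that there are at least $n^{1+c(\rho)}$ unstable fixed points as soon as the scaling factor satisfies $(1-\rho)\beta\ge 2\log n+2\log\log n+C(\rho)$. This is about twice the value that guarantees storage, and it is sharp up to the additive constant. For $\beta\ge C(\rho)\log n$, the numbers of unstable directions that no choice of patterns can avoid are exactly $1,\ldots,\lceil 1/\rho\rceil$, assuming hyperbolicity for the last one. The least possible number of unstable fixed points is of exact order $n^{\lceil 1/\rho\rceil}$ when $\rho$ is small, and it is $n^{1+2^{-\Theta(1/(1-\rho))}}$ when $\rho$ is close to $1$.
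\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The modern continuous Hopfield network of \cite{ramsauer} is an associative memory in the tradition of \cite{hopfield}. It stores the columns $\bw_1,\ldots,\bw_n$ of a matrix $\bW\in\R^{d\times n}$ and retrieves them by iterating the \textbf{continuous Hopfield function}
\begin{equation}\label{eq:f}
f(\bx)=\bW\,\sm_\beta(\bW^T\bx),\qquad
\sm_\beta(\by)_i=\frac{\exp(\beta y_i)}{\sum_{j=1}^n\exp(\beta y_j)} .
\end{equation}
Its capacity is exponential in $d$ \cite{ramsauer,lucibello}. The guarantee behind this capacity uses only the separation of the patterns. If they are unit vectors with pairwise inner products at most $\rho<1$, then each has an attractive fixed point nearby once $(1-\rho)\beta$ is somewhat larger than $\log n$.

Much less is known about the unstable fixed points, which organize the boundaries between the basins of attraction \cite{villatoro}. For $\bW=\bI$, Ti\v{n}o \cite{tino} found all of them. They appear in a cascade of bifurcations, and for $\beta>n$ there is one fixed point for each face of the simplex. Beise \cite{beise} extended the existence statement to other patterns: for sufficiently large $\beta$, a face of positive dimension of the pattern polytope carries an unstable fixed point if it and its facets are \emph{convexly inner product separated} (CIPS). He remarks that, when all faces are CIPS, unstable fixed points typically outnumber the patterns by far. His experiments also show that the condition fails on a growing share of the faces as the patterns are distorted.

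This leaves a basic question open. Is the abundance of unstable fixed points a feature of special arrangements, or does it come with every set of separated patterns? Topology alone gives little, since a landscape with $n$ minima needs only $n-1$ saddles.

We show that separation alone forces polynomially more unstable fixed points than patterns. We locate the value of $\beta$ at which this becomes unavoidable, and we determine how many unstable directions are forced. We also prove matching lower and upper bounds on the least number of unstable fixed points at both ends of the range of $\rho$.

The earlier work we know of concerns upper bounds, particular configurations or random patterns. The fixed points of $f$ are the critical points of an isotropic Gaussian mixture, for which the \emph{largest} number of modes is studied in \cite{efr,amendola,nguyen}. Bifurcations for random and hierarchical pattern ensembles are analyzed in \cite{schimmenti}. The formal limit $\beta=\infty$ is the Morse theory of the distance to a finite set \cite{bauer}, in which the saddles of index one are the edges of the Gabriel graph \cite{gabriel}. There, expected counts \cite{devroye} and maximal Betti numbers \cite{pach} are known in fixed dimension. Our lower bounds hold for all separated patterns, at finite $\beta$, and do not depend on the dimension.

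\section{Main Result}\label{sec:main}

We first fix the notation and state the result informally. We write $[n]=\{1,\ldots,n\}$, $\Vert\cdot\Vert$ for the Euclidean norm, $\be_i$ for the standard unit vectors, and $\bi_J$ for the indicator vector of $J\subset[n]$. Logarithms are natural unless a base is shown. Throughout, $n\ge2$, $\beta\ge1$, and all patterns have unit length. We put
\[
D_{ij}:=1-\bw_i^T\bw_j=\tfrac12\Vert\bw_i-\bw_j\Vert^2 .
\]

The \textbf{weights} of a fixed point $\bx$ are $\bp:=\sm_\beta(\bW^T\bx)$, so that $\bx=\bW\bp$. The Jacobian of $f$ at $\bx$ is the positive semidefinite matrix $\beta\bW\bS\bW^T$, where $\bS:=\mathrm{diag}(\bp)-\bp\bp^T$. The \textbf{index} of $\bx$ is the number of its eigenvalues greater than $1$. The fixed point is \textbf{unstable} if its index is positive, and \textbf{hyperbolic} if $1$ is not an eigenvalue.

\begin{definition}
Let $0<\rho<1$. The patterns form a \textbf{$\rho$-code} if $\bw_i^T\bw_j\le\rho$ for all $i\ne j$. We always write
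\[
\delta:=1-\rho,\qquad k:=\lceil 1/\rho\rceil .
\]
By $\Nmin(n,\rho,\beta)$ we denote the least number of unstable fixed points of $f$ over all $\rho$-codes of $n$ patterns, in all dimensions.
\end{definition}

The letters $c$ and $C$ denote positive constants that depend only on $\rho$, unless stated otherwise.

\begin{theorem}[Informal]\label{thm:informal}
Fix $\rho$ and let $n$ be large.
\begin{enumerate}
\item If $\beta\delta\ge2\log n+2\log\log n+C$, then every $\rho$-code has at least $n^{1+c}$ unstable fixed points. If $\beta\delta\le2\log n+2\log\log n-3$, then some $\rho$-code has at most $2n+1$ fixed points.
\item For $\beta\ge C\log n$, the indices that occur for every $\rho$-code with hyperbolic fixed points are exactly $0,1,\ldots,k$.
\item For $\beta\ge C\log n$, we have $cn^{k-1}\le\Nmin(n,\rho,\beta)\le2n^k$. Moreover,
\[
\Nmin(n,\rho,\beta)=
\begin{cases}
\Theta_\rho(n^k)&\text{if $\rho$ is small},\\[1mm]
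n^{1+2^{-\Theta(1/\delta)}}&\text{if $\rho$ is close to $1$}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The number $k$ comes from the \textbf{star}
\begin{equation}\label{eq:star}
\bw_n=\be_n,\qquad \bw_i=\rho\,\be_n+\sqrt{1-\rho^2}\,\be_i\quad(i<n).
\end{equation}
Its first $n-1$ patterns form a regular simplex, which on its own has $2^{n-1}-1$ fixed points for large $\beta$. The barycenter of $r$ of these patterns has inner product $\rho^2+(1-\rho^2)/r$ with each of them, and $\rho$ with $\bw_n$. The former is larger exactly when $r\le k$. Thus a single additional pattern cuts off Ti\v{n}o's cascade after $k$ steps. We show that no arrangement cuts it off earlier.

For $\rho\ge1/2$ the star still has about $n^2$ fixed points. When $\rho$ is close to $1$, there is room to arrange stars in a tree of depth proportional to $1/\delta$, and each level roughly halves the excess of the exponent over $1$. We show that this is optimal up to the constant of proportionality.

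\begin{remark}
In the regime of exponential capacity, $n=e^{\alpha d}$ and $\beta=\lambda d$, separation guarantees storage for $\lambda>\alpha/\delta$. For $\lambda>2\alpha/\delta$, part (1) says that unstable fixed points outnumber the patterns by a factor exponential in $d$, however the patterns are chosen.
\end{remark}

\section{Mathematical Formulation and Proofs}\label{sec:proofs}

Define the \textbf{crosstalk} of the patterns by
\[
\chi(\beta):=\max_{i}\sum_{j\ne i}e^{-\beta D_{ij}} .
\]
If $\beta\ge40$ and $\chi(\beta)\le1/(40\beta)$, then every pattern has an attractive fixed point within distance $1/(4\beta)$; see Lemma~\ref{lem:exist}. Our first theorem assumes such a storage condition at $\beta/2$.

\begin{theorem}\label{thm:onset}
Let $n\ge\exp(2^{40/\delta})$ patterns form a $\rho$-code, and suppose that $\chi(\beta/2)\le1/(320\beta)$. This holds in particular if
\begin{equation}\label{eq:threshold}
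\beta\delta\,\ge\,2\log(320\,\beta n).
\end{equation}
Then $f$ has at least $n^{1+c}$ hyperbolic fixed points of index $1$, where $c=2^{-30/\delta}$.
\end{theorem}

The sharpness of \eqref{eq:threshold} is shown in \ref{sec:append}. The next theorem shows that the dependence of $c$ on $\delta$ has the right form, even at exponential capacity.

\begin{theorem}\label{thm:tree}
There are absolute constants $a,C_0,n_0>0$ with the following property. For $\delta\le a$ and $n\ge n_0$ there is a $\rho$-code of $n$ patterns in dimension $d\le C_0\delta^{-4}\log n$ such that, for every $\beta$ satisfying \eqref{eq:threshold}, all fixed points are hyperbolic of index at most $2$, and their number is at most
\[
34\,n^{1+1/(2^{\lfloor a/\delta\rfloor}-1)} .
\]
\end{theorem}

\begin{theorem}\label{thm:index}
Let $n\ge C$ and $\beta\ge C\log n$.
\begin{enumerate}
\item For every $\rho$-code there is a set $F\subset[n]$ with $|F|\ge n^c$ such that, for $1\le r\le k$, the map $f$ has at least $\binom{|F|}{r}$ hyperbolic fixed points of index $r-1$. If all fixed points are hyperbolic, then at least $\binom{|F|-1}{k}$ of them have index $k$.
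\item For the star \eqref{eq:star}, all fixed points are hyperbolic of index at most $k$, and there are at most $2n^k$ of them.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:order}
For $n\ge C$ and $\beta\ge C\log n$ we have $cn^{k-1}\le\Nmin(n,\rho,\beta)\le2n^k$. There is an absolute constant $\rho_0>0$ such that, for $\rho\le\rho_0$, in fact
\[
c\,n^{k}\,\le\,\Nmin(n,\rho,\beta)\,\le\,2\,n^{k}.
\]
\end{theorem}

We now turn to the proofs. We often use Tur\'an's bound: a graph with $N$ vertices and average degree at most $A$ has an independent set of size at least $N/(A+1)$.

\subsection{Fixed points that belong to a face}

For nonempty $J\subset[n]$, let $T_J$ be the space of vectors in $\R^n$ that are supported in $J$ and have coordinate sum zero. Put
\[
\lambda_J:=\min\{\Vert\bW\bxi\Vert^2:\bxi\in T_J,\ \Vert\bxi\Vert=1\},
\]
with $\lambda_J=\infty$ if $|J|=1$. Note that $\lambda_{\{i,j\}}=D_{ij}$. A fixed point with weights $\bp$ \textbf{belongs to} $J$ if
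\begin{equation}\label{eq:belongs}
\beta\lambda_J\,p_j>1\quad\text{for all }j\in J,\qquad\sum_{i\notin J}p_i<\frac1{4\beta}.
\end{equation}
Since $\lambda_J\le2$ for $|J|\ge2$, this forces $J=\{j:p_j>1/(4\beta)\}$. Hence different sets have different fixed points.

\begin{lemma}\label{lem:unique}
At most one fixed point belongs to $J$. It is hyperbolic of index $|J|-1$.
\end{lemma}

\begin{proof}
For a positive vector $\bs$, consider the quadratic form
\[
H_{\bs}(\bxi):=\sum_i\xi_i^2/s_i-\beta\Vert\bW\bxi\Vert^2\qquad\text{on }T_{[n]}.
\]
Suppose that $\bs$ satisfies \eqref{eq:belongs}. Then $H_{\bs}$ is negative definite on $T_J$. Fix $j\in J$. For $\bxi\neq0$ in the complementary space $T_{\{j\}\cup([n]\setminus J)}$ and $t:=\sum_{i\notin J}|\xi_i|$, the Cauchy--Schwarz inequality gives
\[
\sum_i\xi_i^2/s_i>4\beta t^2\ge\beta\Vert\bW\bxi\Vert^2 .
\]
So $H_{\bs}$ is nondegenerate, with exactly $|J|-1$ negative directions.

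The operator $\beta\bS\bW^T\bW$ on $T_{[n]}$ has the same nonzero eigenvalues as the Jacobian. It is self-adjoint for the inner product $\sum_i\xi_i\xi_i'/p_i$, with quadratic form $\beta\Vert\bW\bxi\Vert^2$. The choice $\bs=\bp$ therefore gives hyperbolicity and the index.

Let $\bp,\bq$ be the weights of two fixed points belonging to $J$, and let $s_i$ be the logarithmic mean of $p_i$ and $q_i$. It lies between their minimum and their arithmetic mean, so $\bs$ satisfies \eqref{eq:belongs}. For $\bxi=\bp-\bq$ we have
\[
\xi_i/s_i=\log p_i-\log q_i=\beta\,\bw_i^T\bW\bxi+\mathrm{const}.
\]
Thus $\bxi$ lies in the kernel of $H_{\bs}$, and $\bxi=0$.
\end{proof}

The next lemma is a quantitative relative of the existence theorem in \cite{beise}. As there, the directions along the face and transverse to it are treated separately.

\begin{lemma}\label{lem:exist}
Let $|J|=r$, $0<\lambda\le\min\{1,\lambda_J\}$ and $\beta\lambda\ge40r$. Let $\bfoot=\bW\bpi$ be the point nearest to the origin in the affine hull of $\{\bw_j:j\in J\}$, with affine coordinates $\bpi$ supported in $J$. Suppose that
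\[
\Big\Vert\bpi-\frac1r\bi_J\Big\Vert\le\frac{\sqrt\lambda}{100r},\qquad
\sum_{i\notin J}e^{\beta(\bw_i-\bfoot)^T\bfoot}\le\theta:=\frac1{40\beta}.
\]
Then a fixed point belongs to $J$, and it lies within $1/(4\beta)$ of $\bfoot$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the compact convex set of pairs $(\bxi,\bq)$ such that $\bxi\in T_J$, $\Vert\bW\bxi\Vert\le6\theta$, and $\bq\ge0$ is supported outside $J$ with $Q:=\sum_iq_i\le2\theta$. For such a pair put
\[
\bp:=(1-Q)\bpi+\bxi+\bq,\qquad \by:=\sum_iq_i(\bw_i-\bfoot),\qquad \bx:=\bW\bp=\bfoot+\bW\bxi+\by .
\]
Then $\Vert\by\Vert\le4\theta$ and $\Vert\bx-\bfoot\Vert\le10\theta$. The vector $(rp_j-1)_{j\in J}$ has norm at most $\sqrt\lambda/100+8r\theta/\sqrt\lambda\le3\sqrt\lambda/200$. Hence $\bp$ is a probability vector satisfying \eqref{eq:belongs}, and $\bl:=\sum_{j\in J}\log(rp_j)\be_j$ has norm at most $\sqrt\lambda/20$.

Define $\bxi'\in T_J$ and $\bq'$ by
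\begin{align*}
(\bW\bxi'+\by)^T\bW\bnu&=\beta^{-1}\bl^T\bnu&&\text{for all }\bnu\in T_J,\\
q_i'&=e^{\beta(\bw_i-\bfoot)^T\bx}\prod_{j\in J}p_j^{\pi_j}&&\text{for }i\notin J.
\end{align*}
Taking $\bnu=\bxi'$ gives $\Vert\bW\bxi'\Vert\le4\theta+1/(20\beta)=6\theta$. Also $\sum_iq_i'\le e^{20\beta\theta}\theta\le2\theta$. By Brouwer's theorem, $(\bxi',\bq')=(\bxi,\bq)$ for some pair in $\Omega$.

For this pair, the first equation and $\bfoot\perp\bW T_J$ show that $\log p_j-\beta\bw_j^T\bx$ is constant on $J$. Averaging with the weights $\pi_j$, the second equation shows that it has the same value outside $J$. Thus $\bp=\sm_\beta(\bW^T\bx)$ and $f(\bx)=\bx$.
\end{proof}

Write $\bb_J$ for the barycenter of $\{\bw_j:j\in J\}$, and put $\mu_r(\sigma):=\sigma+(1-\sigma)/r$. We call an $r$-element set $J$ a \textbf{$(\gamma,\eta)$-face} if, for some $\sigma\ge0$,
\[
|\bw_i^T\bw_j-\sigma|\le\gamma\quad(i\ne j\text{ in }J),\qquad
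\bw_z^T\bb_J\le\mu_r(\sigma)-\eta\quad(z\notin J).
\]

\begin{corollary}\label{cor:face}
Given $\rho$, $r$ and $\eta>0$, let $\gamma$ be sufficiently small and $\beta/\log n$ sufficiently large. Then a fixed point belongs to every $r$-element $(\gamma,\eta)$-face of a $\rho$-code.
\end{corollary}

\begin{proof}
We have $\lambda_J\ge1-\rho-(r+1)\gamma\ge\lambda:=\delta/2$, and $|\bw_j^T\bb_J-\mu_r(\sigma)|\le\gamma$ for $j\in J$. For $\bxi:=\bpi-\bi_J/r$, the relation $\bfoot\perp\bW\bxi$ gives
\[
\lambda\Vert\bxi\Vert^2\le\Vert\bW\bxi\Vert^2=-\bb_J^T\bW\bxi\le\gamma\sqrt r\,\Vert\bxi\Vert .
\]
So $\Vert\bxi\Vert$ and $\Vert\bfoot-\bb_J\Vert$ are $O(\gamma)$. For small $\gamma$ it follows that $(\bw_z-\bfoot)^T\bfoot\le-\eta/2$ for $z\notin J$, and Lemma~\ref{lem:exist} applies.
\end{proof}

\subsection{The lower bound at twice the storage threshold}

In the Gabriel graph, any two points are joined by a path whose sum of squared edge lengths is at most their squared distance \cite{li}. The proof starts from a version of this fact at finite $\beta$, in which a sum over walks replaces the shortest path. If the graph were sparse, we could grow many disjoint balls in it. Their centers would end up too far apart to fit on the unit sphere.

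\begin{proof}(Theorem~\ref{thm:onset})
Since $D_{ij}\le2$, the hypothesis gives $\beta\ge\log n\ge2^{40/\delta}$. Let $\Gamma$ be the graph on $[n]$ whose edges are the pairs $\{i,j\}$ with
\begin{equation}\label{eq:edge}
\sum_{l\ne i,j}e^{-\beta(D_{il}+D_{lj}-D_{ij})/2}\le\frac1{40\beta}.
\end{equation}
This is the last hypothesis of Lemma~\ref{lem:exist} for $\bfoot=(\bw_i+\bw_j)/2$, and the others hold with $\lambda=\delta$. So each edge has its own hyperbolic fixed point of index $1$. Suppose, for a contradiction, that $\Gamma$ has fewer than $n^{1+c}$ edges.

\smallskip
\emph{Step 1: a sum over walks.} Let $K_{ij}:=40\beta e^{-\beta D_{ij}/2}$ for $i\ne j$, and $K_{ii}:=0$. Let $L_{ij}:=4K_{ij}$ on the edges of $\Gamma$, and $L_{ij}:=0$ otherwise. The row sums of $\bK$ and $\bL$ are at most $1/8$ and $1/2$. If \eqref{eq:edge} fails, then $K_{ij}\le(\bK^2)_{ij}$. Hence $\bK\le\bL/4+\bK^2$ entrywise. For $\bG:=\sum_{a\ge1}(2\bK)^a$ we get
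\[
\bG=2\bK(\bI+\bG)\le\tfrac12\bL(\bI+\bG)+\bK\bG\le\tfrac12\bL(\bI+\bG)+\tfrac12\bG .
\]
Iterating $\bG\le\bL(\bI+\bG)$ and using $\bG\ge2\bK$ yields
\begin{equation}\label{eq:walks}
80\,e^{-\beta D_{ij}/2}\le\sum_{a\ge1}(\bL^a)_{ij}\qquad(i\ne j).
\end{equation}
The right side is the total weight of the walks from $i$ to $j$ in $\Gamma$, where the weight of a walk is the product of the entries of $\bL$ along it.

\smallskip
\emph{Step 2: the induction.} Put $\zeta:=\delta^2/50$, $m:=\lceil4/\delta\rceil$ and $A_j:=(4n^c)^{5^j}$. We have $c\log n\ge2^{10/\delta}$ and $2c\,5^m\le2^{-17/\delta}\le\zeta/4$. Also $\beta\zeta/4\ge\sqrt\beta\ge\log(160\beta)$. Therefore, for $0\le j\le m$,
\begin{equation}\label{eq:A}
2088/\delta^2\le A_j\le n^{\zeta/4},\qquad160\beta A_j\le e^{\beta\zeta/2}.
\end{equation}
Give each edge $\{i,l\}$ the length $D_{il}-\delta/2\ge\delta/2$. Let $\dG$ be the resulting path distance, and $B_t(u)$ its closed balls. We claim that for $0\le j\le m$ there is a set $Q_j\subset[n]$ such that
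\[
|Q_j|\ge4n^{1+c}/A_j\quad\text{and the balls $B_{j\delta/8}(u)$, $u\in Q_j$, are pairwise disjoint.}
\]
We take $Q_0=[n]$. Given $Q_j$, write $t=j\delta/8$ and $A=A_j$. In at least half of the balls, the degrees of the vertices sum to at most $A$. Each such ball is joined by edges to at most $A$ others. Hence there is $Q'\subset Q_j$ with $|Q'|\ge|Q_j|/(4A)$ whose balls have degree sum at most $A$ and have no edges between them.

For $u\in Q'$ and $z\in B_t(u)$, put $\tau(z):=t+\delta/2-\dG(u,z)$. Along any walk with $a$ edges from $z$ to a vertex outside $B_t(u)$,
\begin{equation}\label{eq:exit}
\text{the sum of the $D_{il}$ exceeds }\ \tau(z)+(a-1)\delta/2 .
\end{equation}

\smallskip
\emph{Step 3: points in different balls.} Let $z\in B_t(u)$ and $z'\in B_t(u')$ with $u\ne u'$ in $Q'$. Let $S$ be the minimum of $D_{zh}+D_{hz'}$ over the common neighbors $h$ of $z$ and $z'$, with $S=\infty$ if there is none. We show that
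\begin{equation}\label{eq:key}
D_{zz'}+3\zeta\ \ge\ \min\{S,\ \tau(z)+\tau(z')+\delta/2\}\ \ge\ \tau(z)+\tau(z').
\end{equation}
A common neighbor lies in neither ball, so the second inequality follows from \eqref{eq:exit}.

For the first, cut each walk from $z$ to $z'$ at its first vertex outside $B_t(u)$ and at its last vertex outside $B_t(u')$. As no edge joins the balls, this gives an initial piece, a possibly empty middle piece, and a final piece. Put $\omega:=e^{-\beta(\delta/2-\zeta)/2}\le1/2$. There are at most $A^a$ initial pieces with $a$ edges. By \eqref{eq:A} and \eqref{eq:exit}, their total weight is at most $e^{-\beta(\tau(z)-\zeta)/2}\omega^{a-1}$. The analogous bound holds for final pieces. The nonempty middle pieces between two given vertices have total weight at most $2\max L_{il}\le2\omega$. So the walks with at least three edges have total weight at most
\[
e^{-\beta(\tau(z)+\tau(z')-2\zeta)/2}\big((1+2\omega)^3-1\big)\le14\,e^{-\beta(\tau(z)+\tau(z')+\delta/2-3\zeta)/2}.
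\]
Those with two edges have total weight at most $e^{-\beta(S-2\zeta)/2}$, and there is none with one edge. Comparison with \eqref{eq:walks} proves \eqref{eq:key}.

\smallskip
\emph{Step 4: each vertex $h$ lies in at most $261A/\delta^2$ of the balls $B_{t+\delta/8}(u)$, $u\in Q'$.} At most one $u\in Q'$ has $h\in B_t(u)$. For each other $u\in Q'$ with $h\in B_{t+\delta/8}(u)$, choose the predecessor $z$ of $h$ on a shortest path from $u$, and call it a \emph{port}. Then
\[
z\in B_t(u),\qquad D_{zh}\le\tau(z)+\delta/8 .
\]
Call two ports $z,z'$ \emph{partners} if
\[
(\bw_z-\bw_h)^T(\bw_{z'}-\bw_h)=D_{zh}+D_{hz'}-D_{zz'}>\delta^2/2 .
\]

First consider $N$ ports of which no two are partners. Let $\bv:=\sum(\bw_z-\bw_h)$ and $T:=\sum D_{zh}\ge N\delta$, both summed over these ports. Since $\bv^T\bw_h=-T$, we have
\[
T^2\le\Vert\bv\Vert^2\le2T+N^2\delta^2/2\le2T+T^2/2 .
\]
Thus $N\le4/\delta$.

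Next we bound the number of partners of a port. Partners $z,z'$ satisfy
\[
D_{zz'}+3\zeta<D_{zh}+D_{hz'}\le\tau(z)+\tau(z')+\delta/4 .
\]
By \eqref{eq:key}, they have a common neighbor $h'$ with $D_{zh'}+D_{h'z'}<D_{zh}+D_{hz'}$. In particular $h'\ne h$. By \eqref{eq:exit}, both $y=z$ and $y=z'$ then satisfy
\begin{equation}\label{eq:second}
D_{yh'}\le\tau(y)+\delta/4 .
\end{equation}
Fix $h'\ne h$, suppose that $N$ ports $y$ satisfy \eqref{eq:second}, and put $\bc:=(\bw_h+\bw_{h'})/2$. For each of them,
\[
\tfrac12\Vert\bw_y-\bc\Vert^2=\tfrac12(D_{yh}+D_{yh'})-\tfrac14D_{hh'}\le\tau(y)-\delta/16 .
\]
For two of them, \eqref{eq:key} now gives $(\bw_y-\bc)^T(\bw_{y'}-\bc)\le-\delta/8+3\zeta\le-\delta/16$. Hence
\[
0\le\Big\Vert\sum_y(\bw_y-\bc)\Big\Vert^2\le4N-N(N-1)\delta/16,
\]
that is, $N-1\le64/\delta$. A port has at most $A$ neighbors $h'$, so it has at most $64A/\delta$ partners. By Tur\'an's bound there are at most $(4/\delta)(1+64A/\delta)\le260A/\delta^2$ ports.

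\smallskip
\emph{Step 5: conclusion.} For $u\in Q'$, every vertex of $B_{t+\delta/8}(u)$ other than $u$ has a neighbor in $B_t(u)$. So this ball has at most $2A$ vertices. By Step 4, it meets at most $522A^2/\delta^2$ of the enlarged balls, itself included. We can therefore select disjoint enlarged balls whose set of centers $Q_{j+1}$ has size at least $|Q_j|\,\delta^2/(2088A^3)\ge|Q_j|/A^4$. This completes the induction.

For $j=m$ we have $t\ge1/2$ and $|Q'|\ge n/A_m^2\ge\sqrt n$. Applied to the centers, \eqref{eq:key} gives $D_{uu'}\ge1+\delta/2$, that is, $\bw_u^T\bw_{u'}\le-\delta/2$ for distinct $u,u'\in Q'$. Expanding $\Vert\sum_{u\in Q'}\bw_u\Vert^2\ge0$ gives $|Q'|\le1+2/\delta<\sqrt n$, a contradiction.
\end{proof}

\subsection{Patterns with few fixed points}

\begin{proof}(Theorem~\ref{thm:tree})
Put $a:=1/125000$ and
\[
m:=\min\big\{\lfloor a/\delta\rfloor,\ \lceil\log_2(1+\log_2n)\rceil\big\},\qquad
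b:=\big\lceil n^{1/(2^m-1)}\big\rceil,\qquad \tau:=\frac1{2500m}.
\]
Then $\tau\ge50\delta$ and $2\le b\le2n^{1/(2^{\lfloor a/\delta\rfloor}-1)}$. By \eqref{eq:threshold}, $\beta\ge\log n$, so $1/\tau=O(\log\beta)$. For $n\ge n_0$ this gives
\begin{equation}\label{eq:tau}
\beta\tau^2\ge10\log(8\beta)>20 .
\end{equation}

\emph{Construction.} Start with $n$ vertices at level $0$. As long as level $j-1$ has more than one vertex, split it into as few groups as possible of size at most $b_j:=2b^{2^{j-1}}$, and give each group a parent at level $j$. Level $j$ has $N_j=\lceil n/(2^jb^{2^j-1})\rceil$ vertices, so we obtain a rooted tree of depth at most $m$. If $N_{j-1}>1$, then $N_{j-1}b_j\le8bn\,2^{-j}$. Summing over $j$ shows that at most $8bn$ pairs of edges have a common end.

Embed this tree in Euclidean space so that its edges are mutually orthogonal segments of length $2$. Add the midpoints of the edges as further nodes. Then delete leaves one at a time until a tree with exactly $n$ nodes remains. Let $R_{ij}\le8m$ be the squared distance between nodes $i$ and $j$. An original edge contributes $4$ to $R_{ij}$ if the path from $i$ to $j$ covers all of it, and $1$ if it covers half of it.

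The Gaussian kernel is positive definite, so $(e^{-\tau R_{ij}})$ is the Gram matrix of $n$ unit vectors. By the Johnson--Lindenstrauss lemma \cite{jl}, the inner products of $n$ unit vectors can be reproduced up to an error $\epsilon$ by unit vectors in dimension $O(\epsilon^{-2}\log n)$. So there are patterns in dimension $O(\tau^{-4}\log n)$ with
\begin{equation}\label{eq:jl}
\big|D_{ij}-(1-e^{-\tau R_{ij}})\big|\le\tau^2/100 .
\end{equation}
They form a $\rho$-code, since $D_{ij}\ge\tau/2\ge\delta$ for $i\neq j$.

\smallskip
\emph{Localization.} Let $\bp$ be the weights of a fixed point, and put $F_i:=\tau^{-1}\sum_lD_{il}p_l$. Then $p_i$ is proportional to $e^{-\beta\tau F_i}$. Let $\eta:=1/100$ and $I:=\{i:F_i\le\min_l F_l+\eta\}$. By \eqref{eq:threshold}, the total weight outside $I$ is at most
\[
ne^{-\beta\tau\eta}\le\epsilon:=1/(320\beta).
\]
For adjacent nodes $i,i'$ we have $|R_{il}-R_{i'l}|\le3$ for all $l$. The mean value theorem and \eqref{eq:jl} give
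\begin{equation}\label{eq:incr}
\Big|F_i-F_{i'}-\sum_lp_l(R_{il}-R_{i'l})\Big|\le24m\tau+\tau/50\le\eta .
\end{equation}

If $|I|=1$, the fixed point belongs to $I$. Otherwise let $P$ be the smallest subtree containing $I$. Let $i$ be a leaf of $P$, so that $i\in I$, and let $i'$ be its neighbor in $P$. The difference $R_{il}-R_{i'l}$ equals $-1$ for $l=i$ and is at least $1$ for all other $l\in P$. So \eqref{eq:incr} gives $2\eta\ge1-2p_i-4\epsilon$, and $p_i\ge1/2-2\eta$. Hence $P$ has only two leaves. It is a path with ends $i$ and $j$, and $\bp$ is within $8\eta$ of $(\be_i+\be_j)/2$ in the $\ell_1$-norm.

Suppose that an interior node of $P$ is a midpoint. Then there is such a node $z$ at most two steps from $i$, and $R_{iz}+R_{zj}=R_{ij}-2$. By \eqref{eq:incr},
\[
F_z-F_i\le-1+6\cdot8\eta+2\eta<-\eta,
\]
which contradicts $i\in I$. So either $i$ and $j$ are adjacent, and the fixed point belongs to $\{i,j\}$, or $P=\{i,h,j\}$, where $i,j$ are the midpoints of two edges with common end $h$.

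In the latter case put $g_l:=\frac12(D_{il}+D_{jl})-D_{hl}\le2$. By \eqref{eq:jl}, we have $g_h\le2\tau$ and
\[
g_i,\,g_j\le-\tfrac12(1-e^{-\tau})^2+\tau^2/50\le-\tau^2/3 .
\]
Since $p_i+p_j\ge0.96$ and $\epsilon\le\tau^2/100$,
\[
\log p_h\le\log\frac{p_h}{\sqrt{p_ip_j}}=\beta\sum_lp_lg_l\le\beta\big(2\tau p_h-0.3\,\tau^2\big).
\]
If $p_h\le\tau/10$, then \eqref{eq:tau} gives $p_h\le1/(8\beta)$, and the fixed point belongs to $\{i,j\}$. If $p_h>\tau/10$, it belongs to $P$, by \eqref{eq:tau} and the bound $\lambda_P\ge\tau/2$. To see this bound, note that $|D_{ll'}-\tau R_{ll'}|\le3\tau^2$ on $P$. So for $\bxi\in T_P$,
\[
\Vert\bW\bxi\Vert^2=-\sum_{l,l'}D_{ll'}\xi_l\xi_{l'}\ge2\tau(\xi_i^2+\xi_j^2)-6\tau^2\Vert\bxi\Vert^2\ge\frac\tau2\Vert\bxi\Vert^2 .
\]

Every fixed point thus belongs to one of at most $n+(n-1)+16bn\le17bn$ sets with at most three elements. Lemma~\ref{lem:unique} completes the proof.
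\end{proof}

\subsection{The unavoidable indices}

For a vector $\bc$, the \textbf{cap} of $\bc$ is $\{u\in[n]:\bw_u^T\bc\ge\Vert\bc\Vert^2\}$. We look for a cap that contains many more patterns than any slightly narrower one. Given $\bc$ and $\gamma$, we say that a unit vector $\bv$ \textbf{detects} $u$ if $|\bv^T(\bw_u-\bc)|\ge\gamma$.

\begin{lemma}\label{lem:cap}
Let $0<\gamma<1$, $s:=\lfloor\gamma^{-2}\rfloor+1$ and $1\le N_0\le\ldots\le N_s\le n$. There are $i<s$ and a vector $\bc$ whose cap $F_0$ has at least $N_{i+1}$ elements, such that, with $N:=N_i$ and $\sigma:=\Vert\bc\Vert^2\le 1$:
\begin{enumerate}
\item for each unit vector $\bv$, fewer than $N$ patterns satisfy $\bw_z^T\bv\ge\sqrt\sigma+\gamma$;
\item fewer than $N$ patterns satisfy $\bw_z^T\bc\ge\sigma+\gamma$;
\item each unit vector detects fewer than $2N$ elements of $F_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma_i\in[0,1]$ be the largest value of $\Vert\bc\Vert^2$ among vectors whose cap has at least $N_i$ elements. The sequence is nonincreasing, so $\sigma_i<\sigma_{i+1}+\gamma^2$ for some $i<s$. Choose $\bc$ attaining $\sigma=\sigma_{i+1}$. Then, for every unit vector $\bv$, fewer than $N$ patterns satisfy $\bw_z^T\bv\ge\sqrt{\sigma+\gamma^2}$. This gives (1) and (2). If $u\in F_0$ and $\bv^T(\bw_u-\bc)\ge\gamma$, then $\by:=\bc+\gamma\bv$ satisfies
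\[
2\bw_u^T\by\ge\Vert\by\Vert^2+\sigma+\gamma^2\ge2\Vert\by\Vert\sqrt{\sigma+\gamma^2}.
\]
In particular $\by\ne0$, and there are fewer than $N$ such $u$. Applying this to $\pm\bv$ gives (3).
\end{proof}

Finding almost equilateral subsets is a standard theme of metric Ramsey theory \cite{blmn}. Here we also need to control all the patterns outside the subset.

\begin{lemma}\label{lem:ramsey}
For $0<\gamma<1$ there is $c_\gamma>0$ such that the following holds for any $n\ge n(\gamma)$ unit patterns. There are $\sigma\in[0,1]$ and $F\subset[n]$ with $|F|\ge n^{c_\gamma}$ such that $|\bw_u^T\bw_{u'}-\sigma|\le2\gamma$ for distinct $u,u'\in F$, and every $z\in[n]$ satisfies at least one of
\begin{enumerate}
\item[(i)] $\bw_z^T\bw_u\le\sqrt\sigma+\gamma$ for all $u\in F$;
\item[(ii)] $\bw_z^T\bw_u\le\sigma+2\gamma$ for all but at most one $u\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
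Apply Lemma~\ref{lem:cap} with $N_i=n^{4^{i-s}}$, so that $|F_0|\ge N^4$ and $N\ge n^{4^{-s}}$. The sets
\[
X_0:=\{z:\bw_z^T\bc\ge\sigma+\gamma\},\qquad X_u:=\{u\}\cup\{z:\bw_z^T\bw_u\ge\sqrt\sigma+\gamma\}
\]
have at most $N$ and $2N$ elements. Delete from $F_0$ the elements of $X_0$ and all elements detected by a pattern in $X_0$. This removes at most $3N^2$ elements. Among the rest, draw an arc from $u$ to $u'\ne u$ if a pattern in $X_u$ detects $u'$. The out-degrees are at most $4N^2$. For large $n$ there is thus a set $F$ without arcs such that $|F|\ge(N^4-3N^2)/(8N^2+1)\ge N$.

For distinct $u,u'\in F$ we have $|\bw_u^T\bw_{u'}-\bw_u^T\bc|<\gamma$ and $\sigma\le\bw_u^T\bc<\sigma+\gamma$. This is the first assertion. If $z\in X_0$, then $\bw_z$ detects no element of $F$, and (i) follows from $\bw_z^T\bc\le\sqrt\sigma$. If $z$ lies in no $X_u$ with $u\in F$, then (i) holds by definition. Otherwise $z\in X_u\setminus X_0$ for some $u\in F$. Then $\bw_z$ detects no element of $F\setminus\{u\}$, and (ii) holds.
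\end{proof}

\begin{proof}(Theorem~\ref{thm:index})
(1) Put $\eta:=(1-\rho)(1-(k-1)\rho)/(2k)$. It is positive because $k-1<1/\rho$. For $r\le k$, $\sigma\in[0,1]$ and $t:=\min\{\rho,\sqrt\sigma\}$, we have
\begin{equation}\label{eq:margin}
\mu_r(\sigma)-t\ \ge\ \mu_k(t^2)-t\ =\ \frac{(1-t)(1-(k-1)t)}{k}\ \ge\ 2\eta .
\end{equation}
Take $F$ and $\sigma$ from Lemma~\ref{lem:ramsey}, with $\gamma\le\eta^2/300$ sufficiently small. Let $J\subset F$ have $r\le k$ elements, and let $z\notin J$. In case (i), $\bw_z^T\bb_J\le t+\gamma$. In case (ii), $\bw_z^T\bb_J\le\mu_r(\sigma)-(1-\rho)/r+2\gamma$. Both bounds are at most $\mu_r(\sigma)-\eta$. So $J$ is a $(2\gamma,\eta)$-face, and Corollary~\ref{cor:face} and Lemma~\ref{lem:unique} give the first assertion.

For index $k$, let $U_s$ be the union of the open balls of squared radius $s$ about the patterns, and let $\mathcal C_s$ be the nerve of these balls. Put
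\[
\mu:=\mu_k(\sigma),\qquad s_1:=1-\mu+7\gamma,\qquad s_2:=s_1+\eta^2/32 .
\]
Let $J\subset F$ have $k$ elements. Since $\Vert\bb_J-\bw_j\Vert^2\le1-\mu+6\gamma$ for $j\in J$, we have $J\in\mathcal C_{s_1}$. For $z\notin J$ we have $(\bw_z-\bb_J)^T\bb_J\le-\eta/2$. So $\by:=\bb_J+\frac\eta8(\bw_z-\bb_J)$ satisfies $\Vert\by\Vert^2\le\mu+2\gamma-\eta^2/16$. Averaging with the convex coordinates of $\by$ shows that, for every $\bx$,
\[
\max_{i\in J\cup\{z\}}\Vert\bx-\bw_i\Vert^2\ge1-\Vert\by\Vert^2\ge s_2 .
\]
Hence $J$ is a maximal simplex of $\mathcal C_{s_2}$. The $(k-1)$-cycles on the vertex set $F$ form a space of dimension $\binom{|F|-1}{k}$. They lie in $\mathcal C_{s_1}$, and by maximality no nonzero one is a boundary in $\mathcal C_{s_2}$. By the persistent nerve lemma \cite{chazal}, the inclusions $\mathcal C_{s_1}\subset\mathcal C_{s_2}$ and $U_{s_1}\subset U_{s_2}$ induce maps of the same rank on real homology. In degree $k-1$ this rank is therefore at least $\binom{|F|-1}{k}$.

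Now consider the energy
\[
E(\bx):=-\frac2\beta\log\sum_ie^{-\beta\Vert\bx-\bw_i\Vert^2/2},\qquad\nabla E(\bx)=2(\bx-f(\bx)).
\]
It satisfies $0\le\min_i\Vert\bx-\bw_i\Vert^2-E(\bx)\le2\beta^{-1}\log n$. If all fixed points are hyperbolic, then $E$ is a proper Morse function, bounded below, whose finitely many critical points are the fixed points, with the same indices. For $\beta\ge C\log n$ there is a regular value $s$ with $U_{s_1}\subset\{E\le s\}\subset U_{s_2}$. Consequently
\[
\dim H_k(\R^d,\{E\le s\})=\dim H_{k-1}(\{E\le s\})\ge\binom{|F|-1}{k}.
\]
By Morse theory \cite{milnor}, the left side is at most the number of critical points of index $k$.

\smallskip
(2) Let $\bp$ be the weights of a fixed point of the star. With $h:=p_n$ and $b:=\beta(1-\rho^2)$, the fixed point equations give
\[
\log\frac{p_i}{h}=b\,(p_i-t)\quad(i<n),\qquad t:=\frac{\rho+(1-\rho)h}{1+\rho}\ge\frac\rho2 .
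\]
Let $J:=\{i<n:bp_i>1\}$. As $\log y-by$ is injective for $y>1/b$, the elements of $J$ have a common weight $y$. Every other $i<n$ has $p_i\le e^{1-b\rho/2}$, so these have total weight $\epsilon<1/(8\beta)$.

Suppose that $|J|\ge k+1\ge(1+\rho)/\rho$. Then $y\le\rho(1-h)/(1+\rho)\le t-h/2$, and
\[
\log(bh)>\log(h/y)=b(t-y)\ge bh/2 .
\]
This is impossible, so $|J|\le k$. If $J=\emptyset$, the fixed point belongs to $\{n\}$. Otherwise $b(t-y)\le\log b$, so $y\ge\rho/3$. With $g:=1/k-\rho/(1+\rho)>0$, the bound $y\ge(1-h-\epsilon)/k$ gives $t-y\le-g+2h+\epsilon$. Hence either $h\ge g/4$, or $h\le e^{-bg/4}<1/(8\beta)$. Since $\lambda_{[n]}\ge(1-\rho)^2$, the fixed point belongs to $J\cup\{n\}$ in the first case and to $J$ in the second. There are at most $2\sum_{r\le k}\binom{n-1}{r}\le2n^k$ such sets, and Lemma~\ref{lem:unique} applies.
\end{proof}

\subsection{The exact order for small inner products}

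\begin{lemma}\label{lem:count}
Let $r\ge2$ and $\sigma_0\ge0$ satisfy $\mu_r(\sigma_0)>\rho$. In a $\rho$-code, let $V$ be the cap of a vector of squared norm $\sigma_0$. If $|V|\ge C$ and $\beta\ge C\log n$, then $f$ has at least $c|V|^r$ unstable fixed points. Here $c$ and $C$ depend on $\rho,r,\sigma_0$.
\end{lemma}

\begin{proof}
Put $\eta:=(\mu_r(\sigma_0)-\rho)/2$, let $\gamma\le\eta/3$ be small, and let $N$ be a large constant. Lemma~\ref{lem:ramsey}, applied to any $N$ patterns from $V$, gives a subset $F$ with $|F|\ge\max\{r,1/\gamma\}$ and inner products within $2\gamma$ of some $\sigma\ge0$. As $F\subset V$, we have $\sigma_0\le\Vert\bb_F\Vert^2\le\sigma+3\gamma$, and so $\mu_r(\sigma)\ge\rho+\eta$. Every $r$-element subset of $F$ is therefore a $(2\gamma,\eta)$-face of the whole code. By double counting, $V$ contains at least $\binom{|V|}{r}/\binom Nr$ such faces. Now apply Corollary~\ref{cor:face}.
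\end{proof}

With $\sigma_0=0$ and $r=k-1$, this lemma counts faces that no other pattern can obstruct. Faces with $k$ vertices can be obstructed, and we must show that $n$ patterns do not suffice to obstruct nearly all of them. The next lemma does this with tensor powers, a device familiar from the Welch bounds \cite{welch}. Fix the absolute constants
\[
s_0:=48000,\qquad\varepsilon:=1/500,\qquad\ell:=2s_0/\varepsilon^2 .
\]
Let $\nu(z)$ be the fraction of $u\in[n]$ with $\bw_u^T\bw_z\ge\rho/4$, and put $Z_q:=\{z\in[n]:\nu(z)\ge q\}$.

\begin{lemma}\label{lem:popular}
Let $\rho$ be smaller than a suitable absolute constant. Suppose that, in a $\rho$-code, the cap of every vector of squared norm $s_0\rho^2$ has fewer than $n^{1-s_0\rho/4}$ elements. Then
\[
|Z_q|\le q^{-k/4}\qquad\text{whenever }n^{-4\rho}\le q\le q_0,
\]
where $q_0>0$ depends only on $\rho$.
\end{lemma}

\begin{proof}
We may assume that $\rho\le1/\ell$, $16\ell\log(1/\rho)\le k$ and $q_0\le1/e$. Suppose that $|Z_q|>q^{-k/4}$. Let $m$ be the even integer with $\ell\log(1/q)\le m<\ell\log(1/q)+2$. Then
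\[
1/n\le1/|Z_q|\le q^{k/4}\le\rho^{2m}.
\]
Let $\bX$ be a uniformly random pattern from $Z_q$. Let $\bY$ be the mean of $\ell$ patterns sampled independently and uniformly from the whole code. Let $\bX',\bY'$ be copies of them, with all four independent. The Cauchy--Schwarz inequality for $\E\bX^{\otimes m}$ and $\E\bY^{\otimes m}$ gives
\[
\big(\E(\bX^T\bY)^m\big)^2\le\E(\bX^T\bX')^m\;\E(\bY^T\bY')^m .
\]
For $t=\bX^T\bX'$ or $t=\bY^T\bY'$ we have $|t|\le1$, and $\E t^{m-1}\ge0$ as it is the squared norm of a tensor. So $\E t^m\le\E|t|^{m-1}\le2\,\E t_+^{m-1}$, where $t_+=\max\{t,0\}$. Also $\E(\bX^T\bY)^m\ge q^\ell(\rho/4)^m\ge(\rho/11)^m$. Thus
\begin{equation}\label{eq:tensor}
(\rho/11)^{2m}\le4\;\E(\bX^T\bX')_+^{m-1}\;\E(\bY^T\bY')_+^{m-1}.
\end{equation}
The first expectation is at most $\rho^{m-1}+1/|Z_q|\le2\rho^{m-1}$.

For the second, the $2\ell$ samples are distinct except with probability at most $2\ell^2/n$. If the samples of $\bY'$ are distinct, then $\Vert\bY'\Vert^2\le2/\ell$. Given such a $\bY'$, the inequality $\bw_u^T\bY'\ge\varepsilon\rho$ implies $\bw_u^T\bY'/\Vert\bY'\Vert\ge\rho\sqrt{s_0}$. By hypothesis, it holds for a fraction of $u$ less than $n^{-s_0\rho/4}\le q^{s_0/16}$.

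If all samples are distinct, each sample of $\bY$ has inner product at most $\rho$ with $\bY'$. Then $\bY^T\bY'\ge2\varepsilon\rho$ requires $\bw_u^T\bY'\ge\varepsilon\rho$ for at least $\varepsilon\ell$ of these samples. The probability of this is at most $2^\ell q^{s_0\varepsilon\ell/16}=2^\ell q^{6\ell}\le2^\ell e^{12-6m}$. Since $e^6>250$,
\[
\E(\bY^T\bY')_+^{m-1}\le(\rho/250)^{m-1}+2^\ell e^{12-6m}\rho^{m-1}+2\ell^2\rho^{2m}\le C(\rho/250)^m .
\]
Now \eqref{eq:tensor} gives $(250/121)^m\le C$. This is false if $q_0$ is sufficiently small.
\end{proof}

\begin{proof}(Theorem~\ref{thm:order})
The upper bound is Theorem~\ref{thm:index}(2). The lower bound $cn^{k-1}$ follows from Theorem~\ref{thm:onset} if $k=2$, and from Lemma~\ref{lem:count} with $\sigma_0=0$ and $r=k-1$ if $k\ge3$. Now let $\rho\le\rho_0$, with $\rho_0$ small.

Suppose first that some vector of squared norm $s_0\rho^2$ has a cap $V$ with $|V|\ge n^{1-s_0\rho/4}$. Put $r:=k+s_0/2$. Then $1/r\ge\rho-(1+s_0/2)\rho^2$, so $\mu_r(s_0\rho^2)>\rho$. As $\rho r\le2$, Lemma~\ref{lem:count} gives at least $cn^{r-s_0\rho r/4}\ge cn^k$ unstable fixed points.

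Otherwise Lemma~\ref{lem:popular} applies. Let $\eta$ be as in \eqref{eq:margin}, and note that $\eta\le\rho/(2k)$. Choose first $\gamma$ and then $\alpha>0$ sufficiently small in terms of $\rho$. Apply Lemma~\ref{lem:cap} with $N_i=n\alpha^{(2k+2)^{s-i}}$. We obtain $\bc,\sigma,F_0$ with
\[
|F_0|\ge\kappa n,\qquad N=\kappa^{2k+2}n,
\]
where $\kappa\le\alpha$ is bounded below in terms of $\rho$. Put $q:=\kappa^8$. Split the $z\notin Z_q$ with $\nu(z)\ge2n^{-4\rho}$ according to the interval $[2^{-j-1}q,2^{-j}q)$ that contains $\nu(z)$. Lemma~\ref{lem:popular} and $\rho k\ge1$ give
\begin{equation}\label{eq:dyadic}
\begin{split}
\sum_{z\notin Z_q}\nu(z)^{k/2}&\le\sum_{j\ge0}(2^{-j-1}q)^{-k/4}(2^{-j}q)^{k/2}+n(2n^{-4\rho})^{k/2}\\
&\le2^k(\kappa^{2k}+1/n).
\end{split}
\end{equation}

Draw $u_1,\ldots,u_k$ independently and uniformly from $F_0$, and consider three events.
\begin{enumerate}
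\item Two of the $u_i$ coincide, or some $\bw_{u_i}^T\bc\ge\sigma+\gamma$, or some $\bw_{u_i}$ detects $u_j$ with $j\ne i$. By Lemma~\ref{lem:cap}, this has probability at most $k^2/(\kappa n)+3k^2\kappa^{2k+1}$.
\item A pattern in $Z_q$ detects some $u_i$. Since $|Z_q|\le\kappa^{-2k}$, this has probability at most $2k\kappa$.
\item Some $z\notin Z_q$ has $\bw_z^T\bw_{u_i}\ge\rho/4$ for at least $k/2$ values of $i$. By \eqref{eq:dyadic}, this has probability at most $(2/\kappa)^k\,2^k(\kappa^{2k}+1/n)$.
\end{enumerate}
For small $\alpha$ and large $n$, with probability at least $1/2$ none of them occurs. In that case the inner products within $J:=\{u_1,\ldots,u_k\}$ differ from $\sigma$ by at most $2\gamma$. For $z\in Z_q\setminus J$, \eqref{eq:margin} gives
\[
\bw_z^T\bb_J\le\min\{\rho,\sqrt\sigma+\gamma\}\le\mu_k(\sigma)-\eta .
\]
For $z\notin Z_q\cup J$ we have $\bw_z^T\bb_J\le5\rho/8\le1/k-\eta\le\mu_k(\sigma)-\eta$. So $J$ is a $(2\gamma,\eta)$-face. There are thus at least $(\kappa n)^k/(2\,k!)$ such faces, and Corollary~\ref{cor:face} completes the proof.
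\end{proof}

\section{Quantitative Considerations}\label{sec:quant}

For fixed $\delta$ and large $n$, condition \eqref{eq:threshold} holds whenever
\[
\beta\delta\ge2\log n+2\log\log n+2\log(1000/\delta).
\]
By \ref{sec:append}, a regular simplex still has at most $2n+1$ fixed points when the last term is replaced by $-3$. Up to this additive constant, the regular simplex is therefore the last $\rho$-code to acquire superlinearly many unstable fixed points as $\beta$ grows.

Theorems~\ref{thm:onset} and~\ref{thm:tree} also allow $\delta$ to depend on $n$. Assume \eqref{eq:threshold}. If $\delta\ge40/\log_2\log n$, then every $\rho$-code has at least $n\exp((\log n)^{1/4})$ unstable fixed points. If $\delta$ is at most a sufficiently small constant multiple of $1/\log\log n$, then some $\rho$-code has at most $68n$ fixed points. So the largest separation that allows a linear number of fixed points is of order $1/\log\log n$.

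The edges counted in Theorem~\ref{thm:onset} satisfy the CIPS condition of \cite{beise}. Indeed, by \eqref{eq:edge}, for $l\ne i,j$ the linear function $(\bw_i-\bw_l)^T\bv$ is positive at $\bv=\bw_i$ and at the midpoint of the edge, hence between them. The same holds on the other half. Although the condition may fail for most pairs, it always holds for at least $n^{1+c}$ of them.

We have not optimized the constants, and our proofs require extremely small values of $a$ and $\rho_0$. The results describe asymptotic growth and do not give useful numerical bounds for networks of practical size. Part of this is inherent: by Theorem~\ref{thm:tree}, superlinear growth cannot be guaranteed before $n$ is doubly exponential in $1/\delta$.

\section{Conclusion}

The separation that lets a modern continuous Hopfield network store its patterns also forces it to have polynomially more unstable fixed points than patterns, starting at about twice the value of $\beta$ that guarantees storage. Every large $\rho$-code reproduces the first $\lceil1/\rho\rceil$ levels of Ti\v{n}o's cascade on a subset of polynomial size, and no further level is forced. For small $\rho$, the star has the fewest unstable fixed points up to a factor depending only on $\rho$.

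We have not determined the exponent of $\Nmin(n,\rho,\beta)$ for $\rho>\rho_0$. It lies between $k-1$ and $k$, and it is strictly between the two when $\rho$ is close to $1$. It would be interesting to know where it first drops below $k$. We also do not know whether the later bifurcations of the softmax function give sharp universal thresholds for the higher indices, as the second one does for index~$1$.

\begin{thebibliography}{99}

\bibitem{amendola} C.~Am\'endola, A.~Engstr\"om, C.~Haase, Maximum number of modes of Gaussian mixtures, Inf. Inference 9 (2020) 587--600.

\bibitem{blmn} Y.~Bartal, N.~Linial, M.~Mendel, A.~Naor, On metric Ramsey-type dichotomies, J. London Math. Soc. 71 (2005) 289--303.

\bibitem{bauer} U.~Bauer, H.~Edelsbrunner, The Morse theory of \v{C}ech and Delaunay complexes, Trans. Amer. Math. Soc. 369 (2017) 3741--3762.

\bibitem{beise} H.-P.~Beise, On unstable fixed points in modern continuous Hopfield networks, arXiv:2603.27804 (2026).

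\bibitem{chazal} F.~Chazal, S.~Oudot, Towards persistence-based reconstruction in Euclidean spaces, Proc. 24th Symposium on Computational Geometry (2008) 232--241.

\bibitem{devroye} L.~Devroye, The expected size of some graphs in computational geometry, Comput. Math. Appl. 15 (1988) 53--64.

\bibitem{efr} H.~Edelsbrunner, B.~T.~Fasy, G.~Rote, Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions, Discrete Comput. Geom. 49 (2013) 797--822.

\bibitem{pach} H.~Edelsbrunner, J.~Pach, Maximum Betti numbers of \v{C}ech complexes, arXiv:2310.14801 (2023).

\bibitem{gabriel} K.~R.~Gabriel, R.~R.~Sokal, A new statistical approach to geographic variation analysis, Syst. Zool. 18 (1969) 259--278.

\bibitem{hopfield} J.~J.~Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79 (1982) 2554--2558.

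\bibitem{jl} W.~B.~Johnson, J.~Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189--206.

\bibitem{li} X.-Y.~Li, P.-J.~Wan, Y.~Wang, Power efficient and sparse spanner for wireless ad hoc networks, Proc. 10th International Conference on Computer Communications and Networks (2001).

\bibitem{lucibello} C.~Lucibello, M.~M\'ezard, Exponential capacity of dense associative memories, Phys. Rev. Lett. 132 (2024) 077301.

\bibitem{milnor} J.~Milnor, Morse Theory, Princeton University Press, 1963.

\bibitem{nguyen} H.~D.~Nguyen, Bounds on the number of modes of a Gaussian mixture density, arXiv:2605.15531 (2026).

\bibitem{ramsauer} H.~Ramsauer et al., Hopfield networks is all you need, International Conference on Learning Representations (2021), arXiv:2008.02217.

\bibitem{schimmenti} V.~M.~Schimmenti, M.~Ciarchi, A bifurcation theory for the equilibria of modern Hopfield networks, arXiv:2609.07757 (2026).

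\bibitem{tino} P.~Ti\v{n}o, Bifurcation structure of equilibria of iterated softmax, Chaos Solitons Fractals 41 (2009) 1804--1816.

\bibitem{villatoro} F.~R.~Villatoro, Basin-preserving discretizations of modern Hopfield retrieval dynamics: energy cells, dissipation, and the attention limit, arXiv:2608.21304 (2026).

\bibitem{welch} L.~R.~Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397--399.

\end{thebibliography}

\appendix
\section{The Second Bifurcation of the Softmax Function}\label{sec:append}

Consider the regular simplex $\bw_i=\sqrt\rho\,\be_{n+1}+\sqrt\delta\,\be_i$, $i\in[n]$. It is a $\rho$-code, and the weights of its fixed points are the fixed points of $\sm_b$ with $b:=\beta\delta$. We show that, for large $n$, there are at most $2n+1$ of them if
\begin{equation}\label{eq:below}
b\le2\log n+2\log\log n-3 .
\end{equation}
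We use two facts from \cite{tino}, which are reviewed in the appendix of \cite{beise}. A fixed point of $\sm_b$ other than $\bi_{[n]}/n$ has exactly two distinct coordinate values. Each line through $\bi_{[n]}/n$ and a vertex $\be_j$ contains at most two such fixed points.

Let the two values be $x>y$. Then $y<1/n$ and
\[
b=\frac{\log x-\log y}{x-y},
\]
and the right side decreases in both $x$ and $y$. Suppose that $x$ occurs $r\ge2$ times. If $x\le1/4$, then $b\ge4\log(n/4)$, which contradicts \eqref{eq:below}. Otherwise $r\le3$ and $t:=1-rx\in(0,1/2)$, so that $y\le2t/n$ and $x\le(1-t)/2$. With $l:=\log(n/8)$ we obtain
\[
b\ge\frac{\log(x/y)}{x}\ge2(1+t)\Big(l+\log\frac1t\Big)\ge2\Big(l+tl+\log\frac1t\Big)\ge2(l+\log l+1).
\]
Since $2-2\log8>-3$, this also contradicts \eqref{eq:below} for large $n$. Hence $r=1$. Every fixed point then lies on one of the $n$ lines above, and there are at most $2n+1$ in total.

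\end{document}
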